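# Disentangling Coupled Long- and Short-Term States Under Hidden Interventions: Exact Conditions for Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2025) separate the long-term and short-term latent states of a time series by using unobserved interventions that reset the short-term state. Their theorem concerns two independent latent processes under smooth mixing. We determine exactly what such interventions reveal about the long-term state when the two states drive each other, instantaneous effects are present, and the mixing is only measurable. The answer depends on one distance $\Delta$ between long-term states. If the intervention rate fluctuates, the long-term state is identified if and only if distinct states have $\Delta>0$. If the interventions are i.i.d. and the short-term densities are bounded over the past, it is identified if and only if distinct states have $\Delta=\infty$. We deduce block-wise identification of both states, a sharp threshold on the tails of the noise, and an error bound of optimal order for approximately fitted models. We also show that the earlier theorem needs an additional hypothesis.

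## Introduction

An online forecaster should keep what persists in a time series and discard what a shock has made obsolete. Cai et al. (2025) formalize this with a long-term state and a short-term state that is reset at unknown times. Their main theorem asserts block-wise identifiability under conditional independence, a non-singular Jacobian, a linear independence condition, and a minimal number of transition edges.

In their model the two states never interact. This is restrictive even in their own financial example, since customs duties feed government revenue and revenue affects how duties are set. Results that allow interaction use observed interventions (Lippe et al. 2023), variability and sparsity conditions (Li et al. 2024, 2025), or Gaussian regimes (Balsells-Rodas et al. 2026). Appendix A discusses this literature and credits the ideas we borrow.

We show that hidden resets can separate the states without independence, sparsity or a parametric form. What they require of the long-term dynamics depends on how they are scheduled.

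| Interventions | Exact condition on distinct long-term states | Additive noise with density $\propto e^{-\lvert y\rvert^\beta}$ |
|---|---|---|
| Fluctuating rate | $\Delta>0$ | identified for every $\beta>0$ |
| I.i.d., bounded models | $\Delta=\infty$ | identified exactly when $\beta>1$ |

Theorem 1 proves these criteria and finds the identified part of the state when they fail. Under a mild condition, the first row covers every exogenous schedule that is not i.i.d. Theorem 2 identifies both blocks, Theorem 3 treats additive noise, and Theorem 4 treats imperfect fit.

## Data Generation Process with Coupled States

The observations are

$$x_t=g(z^s_t,z^d_t),\qquad z^s_t\in\mathcal S,\quad z^d_t\in\mathcal D,\quad x_t\in\mathcal X, \tag{1}$$

and all three spaces are standard Borel. Let $\lambda$ be a reference probability on $\mathcal S$, and let the *reset law* $\nu$ be an atomless probability on $\mathcal D$. The map $g$ is Borel and injective outside a $\lambda\otimes\nu$-null set. We write $s(x),d(x)$ for the components of its inverse, extended to Borel maps on $\mathcal X$, and put $\Lambda=g_*(\lambda\otimes\nu)$.

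Fix a lag $\tau$ and call $u_t=x_{t-\tau:t-1}$ the *window*. The first window has a positive density with respect to $\Lambda^{\otimes\tau}$. At each time $t\ge1$, a hidden indicator $I_t\in\{0,1\}$ is chosen by an arbitrary rule, which may be random and may depend on the past. Given the past and $I_t$,

$$z^s_t\sim p(\cdot\mid u_t)\,\lambda,\qquad
z^d_t\mid z^s_t\sim\begin{cases}q(\cdot\mid z^s_t,u_t)\,\nu,& I_t=0,\\ \nu,& I_t=1,\end{cases} \tag{2}$$

where $p,q$ are positive Borel densities. Both mechanisms see the whole window. The model of Cai et al., with positive densities in both regimes, is the case in which each state sees only its own past and the noise coordinates are independent.

A *history* is a pair $c=(t,x_{<t})$. We give time $t$ the weight $2^{-t}$, so that histories have a probability law, and denote the law of their window $u$ by $\mu$. By positivity, $\mu$ and the laws of all $u_t$ have the same null sets as $\Lambda^{\otimes\tau}$.

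Let $K^i_u$ be the law of $x_t$ given $u_t=u$ and $I_t=i$, and let $\theta(c)=\mathbb P(I_t=1\mid x_{<t})$ be the *rate*. The data reveal only the predictive law

$$K_c=\theta(c)K^1_u+(1-\theta(c))K^0_u. \tag{3}$$

Its density with respect to $\Lambda$ is $p(s\mid u)\,m(d\mid s,c)$, where $m=\theta+(1-\theta)q$. We study two cases.

- The process is **fluctuating** if, for almost every $u$, the law $K_c$ is not almost surely constant among histories with window $u$. This is a property of the observed process.
- The model is **bounded Bernoulli** if each $I_t$ is independent of the past with a fixed rate $\theta\in(0,1)$, and $M(s,d):=\operatorname{ess\,sup}_u q(d\mid s,u)$ is finite almost everywhere. No uniform bound on $M$ is required.

**Proposition 1 (Schedules That Fluctuate).** *Suppose $(I_t)$ is drawn before the process starts, independently of the first window. Suppose that, for almost every $u$, the function $(s,d)\mapsto q(d\mid s,u)$ is not constant on any set of positive measure. If $(I_t)$ is not i.i.d., the process is fluctuating.*

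This covers bursty, seasonal and drifting schedules. It also covers any fixed, unknown, non-constant sequence of indicators. The proof of Cai et al. works with a fixed intervention time, whereas their equations describe the Bernoulli case. We treat both.

## Identification of Long-Term and Short-Term States

A learned model, marked by hats, is *equivalent* to the true one if it has the form (1)–(2), with the same lag and the same law of $(x_t)$. Its state spaces, reset law and schedule may all differ. Block-wise identification means that each true block is an invertible function of the corresponding learned block.

**Proposition 2 (A Missing Hypothesis).** *There is a process that satisfies assumptions A1–A3 of Cai et al. (2025, Theorem 1) and is not block-wise identifiable, even among models with the fewest transition edges.*

Their assumptions do not require the past to distinguish one long-term state from another. We measure this by Hilbert's projective distance between likelihood functions:

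$$\Delta(s,s')=\operatorname*{ess\,sup}_u\log\frac{p(s\mid u)}{p(s'\mid u)}-\operatorname*{ess\,inf}_u\log\frac{p(s\mid u)}{p(s'\mid u)}\in[0,\infty]. \tag{4}$$

Thus $\Delta>0$ says that the past can change the odds of $s$ against $s'$. The condition $\Delta=\infty$ says that it can change them without bound.

A learned model *recovers* a Borel function $F:\mathcal S\to[0,1]$ if $F(s(x))=h(\hat s(x))$ almost everywhere for some Borel $h$.

**Theorem 1 (Exact Identification of the Long-Term State).**

**(a)** *Suppose the process is fluctuating. Every equivalent model recovers $F$ if and only if, for all $s,s'$ outside some $\lambda$-null set,*
$$\Delta(s,s')=0\ \Longrightarrow\ F(s)=F(s').$$

**(b)** *Suppose the model is bounded Bernoulli. Every equivalent bounded Bernoulli model recovers $F$ if and only if, for all $s,s'$ outside some $\lambda$-null set,*
$$\Delta(s,s')<\infty\ \Longrightarrow\ F(s)=F(s').$$

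Taking $F$ injective gives the criteria in the table. If the learned model meets the same criterion, then by symmetry $z^s_t$ and $\hat z^s_t$ determine each other.

**Proof Sketch.** Full proofs are in Appendix B. In (a), two predictive laws with the same window span a line that contains the reset kernels of both models. Neither long-term marginal changes along this line. Each long-term state is sufficient for the window at its own reset kernel, so each predicts the window at least as well as the other. Their posteriors must therefore agree. In (b), resets keep the short-term contribution to the log-likelihood bounded. For the converse, we exchange mass between states at finite distance and absorb the change into the short-term mechanism.

To identify both blocks, call a model *Euclidean* if $\mathcal S=\mathbb R^{n_s}$, $\mathcal D=\mathbb R^{n_d}$, the measures $\lambda,\nu$ have positive Lebesgue densities, $p,q$ are continuous, and $g$ is a homeomorphism onto $\mathcal X$. We say that $p$ *separates locally* if almost every $s$ is isolated in $\{s':\Delta(s,s')=0\}$. When $q$ does not depend on $s$, we define $\Delta_d$ and local separation for $m(d\mid c)$ in the same way, with histories in place of windows.

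**Theorem 2 (Block-wise Identification with Feedback).** *Consider two equivalent Euclidean models and the following assumptions.*

- **B1 (Long-Term Separation).** *Either the process is fluctuating and $p$ separates locally, or both models are bounded Bernoulli and $\Delta(s,s')=\infty$ for $s\ne s'$.*
- **B2 (No Instantaneous Effect).** *Neither $q$ nor $\hat q$ depends on the current long-term state.*
- **B3 (Short-Term Separation).** *$m$ separates locally.*

*Under B1, $\hat n_s\ge n_s$. If the learned dimension is minimal, that is $\hat n_s=n_s$, then $z^s_t=h_s(\hat z^s_t)$ for a homeomorphism $h_s$. If B2 and B3 hold as well, then $z^d_t=h_d(\hat z^d_t)$ for a homeomorphism $h_d$.*

**Discussion of the Identification Results.** Compared with Cai et al., Theorem 2 removes the independence of the two processes, conditional independence within each block, and differentiability. Minimizing one dimension replaces counting edges. We add B1, which includes boundedness in the i.i.d. case. Proposition 2 shows that some addition is unavoidable.

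**Separation.** For a differentiable density, local separation holds if, at almost every $s$, no $v\neq0$ makes $v\cdot\nabla_s\log p(s\mid u)$ almost everywhere constant in $u$. Assumption A3 of Cai et al., in the form their proof uses, implies this rank condition for the short-term state. It gives B3 when imposed on $m$, or on $q$ in the fluctuating case (Appendix B).

**Instantaneous Effects.** B2 is used only for the short-term block, where it cannot simply be removed. If $\nu$ is standard Gaussian on $\mathbb R^2$, rotating $d$ by an angle that depends on $s$ gives an equivalent model.

## Additive Noise and Approximate Fit

**Theorem 3 (A Sharp Tail Threshold).** *In a Euclidean model, let $z^s_t=f(u_t)+\varepsilon_t$, where $f$ is continuous and onto $\mathbb R^{n_s}$. Let the coordinates of $\varepsilon_t$ be independent, with positive continuous densities $e^{\ell_j}$.*

**(a)** *If the process is fluctuating, every equivalent model recovers $z^s_t$.*

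**(b)** *In the bounded Bernoulli class, every equivalent model recovers $z^s_t$ if and only if $\ell_j(\cdot+v)-\ell_j$ is unbounded for all $j$ and all $v\ne0$. For densities proportional to $e^{-|y|^\beta}$, this means $\beta>1$.*

**(c)** *Suppose two equivalent models are Euclidean and bounded Bernoulli and satisfy B2. Suppose $f$ is still onto when restricted to some set of windows on which $q(\cdot\mid u)$ does not vary. Then Theorem 2 holds without B1, for every choice of the $\ell_j$.*

The extra condition on $f$ in (c) is automatic when each state sees only its own past. So in the Bernoulli model of Cai et al., part (c) covers heavy-tailed noise too. Instantaneous effects create the threshold in (b), where Gaussian noise suffices and Laplace noise does not.

We now let the learned model fit only approximately. Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Let $\phi$ be a Borel map from windows into a separable Hilbert space, with range of diameter at most one. Define

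$$\mathbb M=\mu(\mathrm du)K^1_u(\mathrm dx),\qquad \eta(s)=\mathbb E_{\mathbb M}[\phi(u)\mid s], \tag{5}$$

and define $\hat{\mathbb M},\hat\eta$ from the learned model with the same $\mu$. If distinct states have $\Delta>0$, a suitable $\phi$ makes $\eta$ injective off a null set (Appendix B). Then $\eta(s)$ is a reparametrization of the long-term state.

**Theorem 4 (Stable Identification).** *Let $K_u,K'_u$ be mixtures of $K^0_u,K^1_u$ with $\|K_u-K'_u\|\ge\delta>0$. Let $\hat K_u,\hat K'_u$ be mixtures of the two kernels of any learned model. All four are measurable in $u$. Put*
$$\epsilon=\int\big(\|K_u-\hat K_u\|+\|K'_u-\hat K'_u\|\big)\,\mu(\mathrm du).$$
*Then*
$$\mathbb E_{\mathbb M}\|\eta(s)-\hat\eta(\hat s)\|^2\le 3\epsilon/\delta .$$
*The order is optimal. For all $0<\delta\le1/8$ and $0<\kappa\le1/2$, there is an example with $\epsilon/\delta\le18\kappa$ in which every function of $\hat s$ has mean squared error at least $\kappa/8$.*

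The bound does not involve the dimension. If $q\le C$, it also holds under the data distribution, with an extra factor $C$.

## Summary

Hidden resets can disentangle latent states that drive each other. A fluctuating rate identifies the long-term state up to zero projective distance, and a constant rate identifies it up to finite projective distance. Both criteria are exact in the stated classes. Smaller classes can need less, as Theorem 3(c) shows, and we do not give exact criteria for them. Our results concern the law of the process and do not address estimation from one finite trajectory.

## A. Related Works

### Causal Representation Learning

Yao et al. (2022) identify conditionally independent components from the linear independence of log-density derivatives. Li et al. (2024, 2025) allow instantaneous effects by adding sparsity conditions. Lippe et al. (2023) use perfect interventions with observed targets. Acartürk et al. (2026) identify an intervened block from labeled environments. That block must have no outside parents, and its dimension cannot exceed the number of interventions. We use one hidden type of intervention, and the intervened block may have any dimension and may depend on the other block.

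### Hidden Regimes

Song et al. (2023) recover hidden regimes under Gaussian assumptions. The closest recent work is Balsells-Rodas et al. (2026), who treat several regimes under a diffeomorphic mixing. They assume analytic Gaussian transitions, sticky switching, and separation conditions, and in that class they obtain the stronger conclusion of affine identification. Their first step compares histories with a common endpoint, and so does our proof of Theorem 1(a). They then identify the mixture components, which our argument avoids.

### Tools

Comparing posteriors through prediction risk follows Blackwell (1953). Best invariant predictors appear in Arjovsky (2021), and affine extrapolation of environments in Krueger et al. (2021). The distance (4) is the one used by Birkhoff (1957). Theorem 1(b) is a form of identification at infinity (Chamberlain 1986). Lemma 2 uses the splitting of a minorized kernel (Nummelin 1978). The rotations in our counterexamples follow Hyvärinen and Pajunen (1999).

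## B. Proof

### Preliminaries

We use invariance of domain and two further known results.

**Fact R** (Rokhlin 1949). Let $G:Y\to Z$ be a Borel map of standard Borel spaces. Let $\rho$ be a finite measure on $Y$ whose conditional measures given $G$ are almost all atomless. Then there is $W:Y\to[0,1]$ such that $(G,W)$ is an isomorphism, modulo null sets, from $\rho$ to $G_*\rho\otimes\mathrm{Leb}$.

**Fact K** (Kellerer 1984; Beiglböck et al. 2009, Proposition 2.1). Let $E\subset\mathcal S^2$ be Borel. Either $E\subset(N\times\mathcal S)\cup(\mathcal S\times N)$ for a $\lambda$-null set $N$, or some coupling of $\lambda$ with itself gives $E$ positive mass.

Equivalent models have $K_c=\hat K_c$ for almost every $c$. Hence $\Lambda$ and $\hat\Lambda$ have the same null sets. With $J=\mathrm d\hat\Lambda/\mathrm d\Lambda$, for almost every $(x,c)$,

$$p(s\mid u)\,m(d\mid s,c)=J(x)\,\hat p(\hat s\mid u)\,\hat m(\hat d\mid\hat s,c). \tag{B.1}$$

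Suppose that, on a set of full measure, $\hat s(x)=\hat s(y)$ implies $F(s(x))=F(s(y))$. Then $F$ is recovered: by Fubini's theorem, we may take $h(\hat s)$ to be the $\hat\nu$-average of $F(s)$ over $\hat d$.

In (5), choose versions of $\eta,\hat\eta$ with values in the closed convex hull of the range of $\phi$. The losses $L=\|\phi(u)-\eta(s)\|^2$ and $\hat L=\|\phi(u)-\hat\eta(\hat s)\|^2$ then lie in $[0,1]$. We write $\mathbb ML$ for the integral of $L$ under $\mathbb M$.

**Lemma 1.** *For any two models,*
$$\mathbb E_{\mathbb M}\|\eta(s)-\hat\eta(\hat s)\|^2\le(\mathbb M-\hat{\mathbb M})\hat L+(\hat{\mathbb M}-\mathbb M)L .$$

*Proof.* Under $\mathbb M$, $d$ is independent of $(u,s)$, so $\eta(s)=\mathbb E_{\mathbb M}[\phi(u)\mid x]$. The left side therefore equals $\mathbb M\hat L-\mathbb ML$. By symmetry, $\hat{\mathbb M}L-\hat{\mathbb M}\hat L\ge0$. Add these two relations. ∎

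**Lemma 2.** *Let $p,q$ belong to a bounded Bernoulli model. Let $k(s,d\mid u)$ be a transition density with respect to $\lambda\otimes\nu$ such that $p/C\le k\le Cp(1+q)$ almost everywhere, for some $C\ge1$. Then $k$ is the transition density of a bounded Bernoulli model with the same coordinates.*

*Proof.* The marginal $\hat p=\int k\,\mathrm d\nu$ lies between $p/C$ and $2Cp$. So $\hat m=k/\hat p$ lies between $1/(2C^2)$ and $C^2(1+q)$. Take $\hat\theta=1/(4C^2)$ and $\hat q=(\hat m-\hat\theta)/(1-\hat\theta)$. ∎

### Proof of Proposition 1

At time 1 the rate is $\theta_1=\mathbb P(I_1=1)$ for every window. Since $(I_t)$ is not i.i.d., there is a $t\ge2$ for which the numbers
$$b(i)=\mathbb P(I_{1:t-1}=i,\ I_t=1)-\theta_1\mathbb P(I_{1:t-1}=i),\qquad i\in\{0,1\}^{t-1},$$
are not all zero. Put $r_j=q(z^d_j\mid z^s_j,u_j)$. At time $t$, Bayes' rule gives
$$\theta(c)-\theta_1=\frac{\sum_i b(i)\prod_{j<t}r_j^{1-i_j}}{\sum_i\mathbb P(I_{1:t-1}=i)\prod_{j<t}r_j^{1-i_j}} .$$

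The numerator is a nonzero polynomial that is affine in each $r_j$. Every such polynomial is almost surely nonzero, by induction on the number of variables. Indeed, write it as $A+Br_j$, where $r_j$ is the last variable. By induction $(A,B)\ne(0,0)$ almost surely, and $r_j$ has an atomless law given $x_{<j}$.

Given almost any window, the times $1$ and $t$ both have positive probability, and their rates differ. Since $K^0_u\ne K^1_u$, the process is fluctuating. ∎

### Proof of Proposition 2

Take $n_s=2$, $n_d=1$ and $g$ the identity. With independent standard Gaussian noises and initial states, let
$$z^s_t=\big(1+\tfrac14\|z^s_{t-1}\|^2\big)^{1/2}\varepsilon^s_t,\qquad z^d_t=\tfrac12(1-I_t)z^d_{t-1}+\varepsilon^d_t .$$

The transition density is smooth and positive and factors over coordinates, so A1 and A2 hold. The mixed derivative in A3 equals $1/2$ given $I_t=0$. With $I_t$ integrated out, it equals $(1-\theta)/2$ at $z^d_{t-1}=0$, for every $z^d_t$. In both readings it is a nonzero function of the past, so A3 holds.

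Let $T(s,d)=(R_ds,d)$, where $R_d$ is the rotation by angle $d$. Conditioning on the short-term path and the indicators shows that $(Tz_t,I_t)_t$ has the same law as $(z_t,I_t)_t$. So if a model with mixing $\hat g$ fits with the fewest edges, the same latent model with mixing $T\circ\hat g$ does too. If both mixings acted block by block, so would $T$, and it does not. ∎

### Proof of Theorem 1

Let $(A_j)_{j\ge1}$ be a countable algebra generating the Borel sets of windows, and take $\phi=(2^{-j/2}\mathbf 1_{A_j})_j\in\ell^2$. Then $\eta(s)$ encodes the posterior of $u$, which is proportional to $p(s\mid u)\mu(\mathrm du)$. Hence, for $s,s'$ outside a null set,

$$\eta(s)=\eta(s')\iff\Delta(s,s')=0. \tag{B.2}$$

**Sufficiency in (a).** For almost every $u$, there are two histories with window $u$ whose predictive laws are distinct and are shared by both models. By (3), the affine line through $K^0_u,K^1_u$ therefore equals the line through $\hat K^0_u,\hat K^1_u$.

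All signed measures on the first line have the same $s$-marginal. All those on the second have the same $\hat s$-marginal. So $(u,s)$ has the same law under $\mathbb M$ and $\hat{\mathbb M}$, and so does $(u,\hat s)$. Lemma 1 gives $\eta(s)=\hat\eta(\hat s)$ almost everywhere. By (B.2), on a set of full measure,

$$\hat s(x)=\hat s(y)\ \Longrightarrow\ \Delta(s(x),s(y))=0. \tag{B.3}$$

Thus $F$ is recovered.

**Necessity in (a).** We construct an equivalent model with $\hat s=\eta(s)$. Replace $\lambda$ by the law of $s$ under $\mathbb M$. This changes neither the null sets nor $\Delta$, and it makes $p(s\mid\cdot)$ the posterior density. States with the same $\eta$ then have the same $p(s\mid\cdot)$ almost everywhere.

Let $\lambda_y$ be the conditional law of $s$ given $\eta(s)=y$, and put $\hat p(y\mid u)=\int p(s\mid u)\lambda_y(\mathrm ds)$. By Fubini's theorem, $p(s\mid u)=\hat p(\eta(s)\mid u)$ almost everywhere. The measures $\lambda_y\otimes\nu$ are atomless. Fact R therefore gives coordinates $(\hat s,\hat d)$, with $\hat s=\eta(s)$, that carry $\lambda\otimes\nu$ to $\eta_*\lambda\otimes\mathrm{Leb}$.

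In these coordinates $K^1_u$ has density $\hat p$, and $K^0_u$ has density $\hat p\hat q$, where $\hat q(\hat d\mid\hat s,u)=q(d\mid s,u)$. This $\hat q$ integrates to one in $\hat d$, because $q$ integrates to one under $\lambda_y\otimes\nu$. With the same indicators, we obtain an equivalent model. If it recovers $F$, then $F$ is a function of $\eta$ off a null set, and (B.2) gives the condition.

**Sufficiency in (b).** We have $\theta\le m\le1+M(s,d)$, and likewise for $\hat m$. By (B.1), for almost every $x$, the function
$$u\mapsto\log p(s(x)\mid u)-\log\hat p(\hat s(x)\mid u)$$
is essentially bounded. For two such points with $\hat s(x)=\hat s(y)$, subtraction gives $\Delta(s(x),s(y))<\infty$. Thus $F$ is recovered.

**Necessity in (b).** Suppose the condition fails. By Fact K, some coupling $\pi_0$ of $\lambda$ with itself gives positive mass to the Borel set $\{\Delta<\infty,\ F(s)\ne F(s')\}$. Exchanging the coordinates if necessary, we find a rational $r$, an integer $C\ge1$, and a Borel set $E$ with $\pi_0(E)>0$ on which:

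- $F(s)<r<F(s')$;
- $1/C\le p(s\mid u)/p(s'\mid u)\le C$ for almost every $u$;
- the sections of $B=\{M\le C\}$ at $s$ and at $s'$ have $\nu$-measure at least $1/2$.

Let $\pi=\frac12\pi_0|_E$. Its marginals have $\lambda$-densities $a_1,a_2\le1/2$. Identify $(\mathcal D,\nu)$ with the unit interval and put
$$G_i=\{(s,d)\in B:\ \nu(B_s\cap[0,d])<a_i(s)\}.$$
For almost every $s$, the section of $G_i$ has measure $a_i(s)$. Up to null sets, $G_1$ lies over $\{F<r\}$ and $G_2$ lies over $\{F>r\}$.

By Fact R, both $(G_1,\lambda\otimes\nu)$ and $(E\times[0,1],\pi\otimes\mathrm{Leb})$ are isomorphic to $a_1\lambda\otimes\mathrm{Leb}$ by maps that preserve the coordinate $s$. The same holds for $G_2$ and the coordinate $s'$ of $E$. Composing these maps gives a measure-preserving bijection $G_1\to G_2$, modulo null sets, that sends $(s,d)$ to some $(s',d')$ with $(s,s')\in E$. Extend it to an involution $T$ that fixes all other points.

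Put $\hat z=Tz$ and $\hat g=g\circ T$. The transition density of $\hat z$ is $k(z\mid u)=(pm)(Tz\mid u)$. On $G_1\cup G_2$ it lies between $\theta p/C$ and $C^2p$. Elsewhere it lies between $\theta p$ and $p(1+q)$. By Lemma 2, it defines an equivalent bounded Bernoulli model.

For almost every $\hat s$ with $a_1(\hat s)>0$, the true value of $F$ exceeds $r$ on a set of $\hat d$ of measure $a_1(\hat s)\in(0,1/2]$. It is below $r$ on the complement. So this model does not recover $F$. ∎

### Proof of Theorem 2

The map $H=g^{-1}\circ\hat g=(H_s,H_d)$ is a homeomorphism that preserves null sets in both directions. In particular, the total dimensions agree.

**$H_s$ depends only on $\hat s$.** In the Bernoulli case this follows from Theorem 1(b) and continuity.

In the fluctuating case, each class $\{s':\Delta(s,s')=0\}$ is closed. This is because $p$ is continuous and a pointwise limit of almost everywhere constant functions is almost everywhere constant. By (B.3) and Fubini's theorem, for almost every $\hat s$ the map $H_s(\hat s,\cdot)$ sends almost every $\hat d$ into one class, and to an isolated point of that class. By continuity its whole image lies in the class. The image is connected, so it is a single point. Continuity extends this to every $\hat s$.

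Write $H_s=h_s(\hat s)$.

**Dimensions.** Each $H_d(\hat s,\cdot)$ is a continuous injection $\mathbb R^{\hat n_d}\to\mathbb R^{n_d}$. Hence $\hat n_d\le n_d$ and $\hat n_s\ge n_s$.

If equality holds, these injections have open images. For a fixed $s$, the images with $\hat s\in h_s^{-1}(s)$ partition the connected space $\mathbb R^{n_d}$, so there is exactly one of them. Thus $h_s$ is a continuous bijection, and by invariance of domain a homeomorphism.

**The short-term block.** Now $s$ and $\hat s$ generate the same $\sigma$-algebra. Restricting $K_c=\hat K_c$ to it gives $p(s\mid u)=J_s(s)\hat p(\hat s\mid u)$ almost everywhere, for a positive function $J_s$. Dividing (B.1) by this identity and using B2, we get
$$m(d\mid c)=\frac{J(x)}{J_s(s)}\,\hat m(\hat d\mid c).$$
So, on a set of full measure, $\hat d(x)=\hat d(y)$ implies $\Delta_d(d(x),d(y))=0$. By B3, the connectedness argument above gives $H_d=h_d(\hat d)$. Since $H=h_s\times h_d$ is a homeomorphism, so is $h_d$. ∎

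**The rank condition implies local separation.** Suppose $s_k\to s$, with $s_k\ne s$ and $\Delta(s_k,s)=0$. Pass to a subsequence along which $(s_k-s)/\|s_k-s\|\to v$. The difference quotients of $\log p(\cdot\mid u)$ are almost everywhere constant in $u$. So is their limit $v\cdot\nabla_s\log p(s\mid u)$, and the rank condition fails at $s$. The same argument applies to $m$ and to $q$. The choice of reference measure plays no role, since it does not affect (4).

In the fluctuating case, suppose $m(d\mid c)=\kappa\,m(d'\mid c)$ for almost every $c$. For almost every $u$, the affine function
$$\theta\mapsto\theta(1-\kappa)+(1-\theta)\big(q(d\mid u)-\kappa q(d'\mid u)\big)$$
then has two zeros. Hence $\kappa=1$ and $q(d\mid u)=q(d'\mid u)$. So local separation of $q$ implies that of $m$.

### Proof of Theorem 3

**Parts (a) and (b).** The window law has full support, and $f$ is continuous and onto. Therefore
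$$\Delta(s,s')=\sum_j\operatorname{osc}\big(\ell_j(\cdot+s_j-s'_j)-\ell_j\big),$$
where $\operatorname{osc}$ is the supremum minus the infimum. If a term with $s_j\ne s'_j$ vanished, a translate of $e^{\ell_j}$ would be a multiple of $e^{\ell_j}$. The multiple would be one, making this probability density periodic, which is impossible. So Theorem 1(a) gives (a).

If all the increments are unbounded, distinct states have $\Delta=\infty$. If one is bounded, then $\Delta(s,s+ve_j)<\infty$ for every $s$, and every set of full measure contains such a pair. Theorem 1(b) gives the criterion. Finally, for $v\neq0$, the function $|y+v|^\beta-|y|^\beta$ is bounded exactly when $\beta\le1$.

For (c) we need one more lemma.

**Lemma 3.** *Let $\ell:\mathbb R\to\mathbb R$ be continuous, of at most linear growth, with $e^\ell$ integrable. If $\sigma$ is a finitely supported signed measure and $\int\ell(y-a)\sigma(\mathrm dy)$ is constant in $a$, then $\sigma=0$.*

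*Proof.* Otherwise the Fourier transform of $\sigma$ is a nonzero analytic function. It has no zero in $U\setminus\{0\}$ for some symmetric open interval $U$. The Fourier transform of the tempered distribution $\ell$ then vanishes on $U\setminus\{0\}$.

Let $\chi$ be a Schwartz probability density whose Fourier transform is supported in $U$. The transform of $\ell*\chi$ is supported at the origin, so $\ell*\chi$ is a polynomial. By the growth bound it is affine. Jensen's inequality gives $e^{\ell*\chi}\le e^\ell*\chi$. The right side is integrable, whereas the exponential of an affine function is not. ∎

**Part (c).** It suffices to show that $s$ depends only on $\hat s$, since B1 was used only for this. The ratio $pm/(\hat p\hat m)$ is continuous, so (B.1) holds everywhere with a continuous $J$.

Fix $j$. In the given set of windows, choose $u_a$ with $f(u_a)=ae_j$ for each $a\in\mathbb R$. Taking logarithms in (B.1) gives

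$$\ell_j\big(s_j(\hat s,\hat d)-a\big)=A(\hat s,\hat d)+\log\hat p(\hat s\mid u_a)+\log\hat m(\hat d\mid u_a), \tag{B.4}$$

where $A$ does not depend on $a$.

Suppose $b_1=s_j(\hat s_0,\hat d_1)$ differs from $b_2=s_j(\hat s_0,\hat d_2)$. By continuity we may choose $\hat d_1,\hat d_2$ at which $\hat M$ is finite. Subtract (B.4) at these two values. For every $\hat s$, the function
$$a\mapsto\ell_j\big(s_j(\hat s,\hat d_1)-a\big)-\ell_j\big(s_j(\hat s,\hat d_2)-a\big)$$
is one fixed bounded function plus a constant.

At $\hat s_0$, this shows that $\ell_j$ has bounded increments at the nonzero step $b_1-b_2$. So $\ell_j$ grows at most linearly. Comparing $\hat s$ with $\hat s_0$, Lemma 3 gives an equality of point masses,
$$\delta_{s_j(\hat s,\hat d_1)}-\delta_{s_j(\hat s,\hat d_2)}=\delta_{b_1}-\delta_{b_2}.$$
Hence $s_j(\hat s,\hat d_1)=b_1$ for all $\hat s$.

By (B.4) at $\hat d_1$, the density $\hat p(\hat s\mid u_a)$ is a function of $\hat s$ times a function of $a$. Being normalized, it does not depend on $a$. Therefore $K_{u_a}\ge\hat\theta\hat K^1_{u_0}$ for every $a$. This is impossible, because $K_{u_a}(|s_j|\le R)\to0$ as $a\to\infty$ for every $R$. ∎

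### Proof of Theorem 4

**Upper bound.** Fix $u$, omit it from the notation, and let $e$ be the sum of the two errors at $u$. The rates of $K$ and $K'$ satisfy $|\theta-\theta'|\ge\delta$. Hence
$$K^1=\alpha K+(1-\alpha)K',\qquad \alpha=\frac{1-\theta'}{\theta-\theta'},\qquad |\alpha|,\ |1-\alpha|\le1/\delta .$$

The loss $\hat L$ depends on $x$ only through $\hat s$, so $\hat K\hat L=\hat K'\hat L=\hat K^1\hat L$. It follows that
$$|(K^1-\hat K^1)\hat L|=|\alpha(K-\hat K)\hat L+(1-\alpha)(K'-\hat K')\hat L|\le e/\delta .$$

If $e\le\delta/2$, then $\|\hat K-\hat K'\|\ge\delta/2$. Exchanging the models then gives $|(K^1-\hat K^1)L|\le2e/\delta$. If $e>\delta/2$, the same inequality holds because $0\le L\le1$. Integrate over $u$ and apply Lemma 1.

**Lower bound.** Take $\mathcal S=\{\pm1\}$ and $\mathcal D=[0,1]$ with uniform measures, $\tau=1$, and a uniform first window. Let $w$ be the previous long-term state, which is uniform under $\mu$ by symmetry. Set $p=1+sw/2$. Set $q=3/2$ for $d\le1/2$ and $q=1/2$ otherwise. Put
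$$K=\tfrac12(K^0+K^1),\qquad K'=(1-8\delta)K+8\delta K^1 .$$
Since $\|K-K^1\|=1/8$, we have $\|K-K'\|=\delta$.

Let $\hat d=d$. Let $\hat s=-s$ when $d\le\kappa$ and $\hat s=s$ otherwise. In these coordinates the density of $K$ lies in $[3/8,15/8]$, so Lemma 2 gives a learned model with $\hat K=K$. Put $\hat K'=(1-8\delta)K+8\delta\hat K^1$.

In the learned coordinates, $K^1$ is within $\kappa$ of $p\lambda\otimes\nu$, and $\hat K^1$ is within $K(d\le\kappa)=5\kappa/4$ of it. Hence $\epsilon\le8\delta\cdot9\kappa/4=18\kappa\delta$.

Take $\phi=w/2$, so that $\eta(s)=s/4$. Under $\mathbb M$, the variable $\hat s$ is the uniform sign $s$ flipped independently with probability $\kappa$. Every function of $\hat s$ therefore has mean squared error at least $\kappa(1-\kappa)/4\ge\kappa/8$. ∎
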